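\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\loo}{L_{\mathrm{loo}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tight generalization bounds for Hamiltonian algorithms\\ at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a high-probability bound on the expected loss of a single hypothesis drawn from a stochastic learning algorithm. The bound uses only the training sample and holds for every data distribution. It exceeds the true loss by a logarithmic factor times the mean error of a leave-one-out estimate, and this error need not be known. For Gibbs classification with any prior, down to zero temperature, the bound is always within a logarithmic factor of the learning curve at nearby sample sizes. It is asymptotically exact when the predictions are stable on average. If the labels come from a teacher drawn from the prior, then for most $n$ it is as accurate, up to logarithms, as an independent test set of size $n$. A lower bound shows that the underlying trade-off is optimal. We also treat surrogate losses and the Langevin algorithm.
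\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)\sim\mu^n$ be a sample and let $h$ be drawn once from a data-dependent distribution $Q_\X$ on a class $\mathcal H$ of loss functions. We want to bound the expected loss $L(h)=\E[h(X)]$ with no further data. The principal example is the Gibbs algorithm
\[
dQ_\X(h)=Z(\X)^{-1}\exp\Big(-\frac\beta n\sum_{i=1}^n h(X_i)\Big)\,d\pi(h).
\]
For losses in $[0,1]$, Maurer \cite{M24} shows that with probability at least $1-\delta$ the expected loss exceeds the empirical loss by at most $\beta/n+\sqrt{\ln(1/\delta)/(2n)}$. He leaves the regime $\beta>n$, and the limit $\beta\to\infty$, as a challenge. In that regime a rich class fits random labels as well as meaningful ones, so a useful bound has to read more from the sample than the training error.

The answers given so far \cite{M25,MMP26} are PAC-Bayesian bounds governed by the free energy $-\ln Z(\X)$. They can be informative, but they can also be vacuous when the true error is small (Section \ref{sec:gibbs}). The same loss of tightness occurs when the Gibbs posterior of a fixed part of the sample serves as a data-dependent prior, in the manner of \cite{APS06,DHGAR21}.

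Leave-one-out cross-validation has the opposite defect. It is the standard estimate for Bayesian and Gibbs posteriors \cite{GDC92,W10,VGG17} and is often very accurate, but it is not a bound. Its classical error bars require a known stability coefficient \cite{DW79,BE02}. For a neural network prior no useful coefficient is available, and stability cannot in general be verified by black-box tests \cite{KB23}. In fact, for some algorithms no bound is tight on all distributions \cite{GNSW24a,GNSW24b}.

We show that one can have the validity of the first approach together with the accuracy of the second. At zero temperature the procedure is as follows. For every training point, compute the probability that the posterior of the other points classifies it correctly. Record the average $A_1$ of these probabilities. Delete one point, chosen proportionally to its probability, and repeat on the remaining sample to obtain $A_2,\dots,A_k$. Then with probability at least $1-\delta$ the hypothesis trained on \emph{all} $n$ points satisfies
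\begin{equation}\label{eq:intro}
L(h)\le 1-(\delta A_1A_2\cdots A_k)^{1/k}.
\end{equation}
Moreover, if leave-one-out has mean error $\sigma$ and $k$ is a small multiple of $1/\sigma$, then the two sides typically differ by $O(\sigma\ln(1/\delta))$. The value of $k$ can be selected from the data.

The validity of (\ref{eq:intro}) combines familiar ideas: the single-draw PAC-Bayesian change of measure \cite{C07,RKSS20}, priors built from random subsamples \cite{NHDKR19}, and averaging likelihood ratios over splits before taking a logarithm \cite{BP96,WRB20}. When all the probabilities are $0$ or $1$, the procedure deletes non-support points, and the result is close to the compression bounds of Campi and Garatti \cite{CG23}. The main novelty is the proof of tightness.

Our contributions are these.
\begin{itemize}
\item A bound for general Hamiltonian algorithms that is always valid and adapts to the unknown accuracy of leave-one-out (Theorem \ref{thm:main}), with a matching lower bound (Theorem \ref{thm:lower}). First differences of the Hamiltonian control the generalization gap \cite{M24}. We find that second differences control how well the gap can be measured (Theorem \ref{thm:second}).
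\item A bound for Gibbs classification at every $\beta\in[n,\infty]$ that is tight up to a logarithmic factor for every prior and every distribution (Theorem \ref{thm:gibbs}).
\item Asymptotic exactness, at nearly the rate of a test set, for teachers drawn from an arbitrary prior (Theorem \ref{thm:bayes}). There is no assumption on dimension, convexity or the input distribution.
\item Two-sided intervals for real-valued losses, and for the Langevin algorithm without any mixing assumption.
\end{itemize}

\section{Notation and Preliminaries}

The data space $\mathcal X$ carries a probability measure $\mu$, and $\mathcal H$ carries a $\sigma$-finite measure $\pi$. All functions are jointly measurable. For $\x\in\mathcal X^j$ and $I\subseteq\{1,\dots,j\}$, the vector $\x^{\setminus I}$ is $\x$ without the coordinates in $I$, and $\x^{\setminus i}=\x^{\setminus\{i\}}$. We write $t_+=\max\{t,0\}$, and $\|\cdot\|_2$ is the $L_2$-norm of a random variable. Appendix \ref{app:notation} lists the symbols.

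\subsection{Hamiltonian algorithms}

An algorithm assigns to a sample $\x$ of any size $j\ge0$ the probability measure
\[
dQ_\x(h)=q(h,\x)\,d\pi(h),
\]
where $q$ is symmetric in the coordinates of $\x$. As in \cite{M24}, $H_Q=\ln q$ is its canonical Hamiltonian. To include zero temperature we allow $q$ to vanish, but require that $q(h,\x)>0$ implies $q(h,\x^{\setminus i})>0$. We write $\E_j$ for the expectation as $\X\sim\mu^j$ and $h\sim Q_\X$. Without a subscript the sample size is $n$.

For the Gibbs algorithm $\pi$ is a probability measure and
\[
q(h,\x)=Z(\x)^{-1}\prod_i e^{-\theta h(x_i)},\qquad \theta=\beta/n\in(0,\infty].
\]
The weight $\theta$ of a point stays fixed when the sample size changes. For $\theta=\infty$ we read $e^{-\theta h(x)}$ as $1\{h(x)=0\}$, so $Q_\x$ is the prior conditioned on interpolation. In this case we assume $Z(\X)>0$ almost surely at the sample sizes that occur, since otherwise the algorithm is undefined.

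\subsection{Leave-one-out estimates and random deletion}

Fix a score $g:\mathcal H\times\mathcal X\to[0,1]$ with mean $G(h)=\E_{X\sim\mu}[g(h,X)]$. We will bound $G(h)$ from below. For $\x\in\mathcal X^j$ with $q(h,\x)>0$ let
\[
r_i(h,\x)=\frac{q(h,\x^{\setminus i})}{q(h,\x)},\qquad
\hat G(h,\x)=\frac1j\sum_{i=1}^j r_i(h,\x)\,g(h,x_i).
\]
This is an importance-weighted leave-one-out estimate of $G(h)$. Its one-sided mean error is
\[
\sigma_j=\E_j\big[(G(h)-\hat G(h,\X))_+\big].
\]
The numbers $\sigma_j$ depend on $\mu$. They appear in the analysis, but not in the bound.

Given $h$ and $\X^{(n)}=\X$, obtain $\X^{(j-1)}$ from $\X^{(j)}$ by deleting its $i$-th point with probability proportional to $r_i(h,\X^{(j)})\,g(h,X^{(j)}_i)$. The hypothesis $h$ never changes. Define
\[
T_k=\prod_{j=n-k+1}^n\hat G(h,\X^{(j)}).
\]
If a factor vanishes, the process stops and all later products are zero. The ratios $r_i$ telescope along any sequence of deletions. Summing over these sequences gives
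\begin{equation}\label{eq:U}
\E[T_k\mid h,\X]=U_k:=\binom nk^{-1}\sum_{|I|=k}\frac{q(h,\X^{\setminus I})}{q(h,\X)}\prod_{i\in I}g(h,X_i).
\end{equation}
All probabilities below include the random deletions.

\section{Main results}\label{sec:main}

Everything rests on two properties of the ratio $T_k/G(h)^k$. It is rarely large, which gives validity. If leave-one-out is accurate, it is also rarely small, which gives tightness.

\begin{proposition}\label{prop:main}
Let $1\le k\le n$. Set $R=T_k/G(h)^k$ if $G(h)>0$, and $R=0$ otherwise.

(i) $\E[R]\le1$, and for every $\delta>0$
\[
\Pr\big\{G(h)<(\delta T_k)^{1/k}\big\}\le\delta .
\]

(ii) $\displaystyle\E\big[G(h)(1-R)_+\big]\le\sum_{j=n-k+1}^n\sigma_j$.

Both statements also hold with $U_k$ in place of $T_k$.
\end{proposition}

\begin{proof}
(i) Fix $h$. In each term of (\ref{eq:U}) we cancel the denominator against the density and integrate out the points in $I$. This yields
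\[
\int q(h,\x)\,U_k(h,\x)\,d\mu^n(\x)\le G(h)^k\int q(h,\x)\,d\mu^{n-k}(\x).
\]
Hence $U_k=T_k=0$ almost surely on $\{G(h)=0\}$. For the other $h$ we divide by $G(h)^k$ and integrate over $\pi$ to get $\E[R]\le1$. Now apply Markov's inequality.

(ii) Fix $h$ with $G=G(h)>0$. For $\x\in\mathcal X^j$ with $q(h,\x)>0$, let $\phi_k(\x)$ be the expectation of $(1-T_k/G^k)_+$ when the deletions start from $\x$. Put
\[
\Phi(j,k)=\int q(h,\x)\,\phi_k(\x)\,d\mu^j(\x).
\]
For $a\ge0$ we have $(1-ab)_+\le(1-a)_++a(1-b)_+$. Apply this with $a=\hat G(h,\x)/G$ and $b$ the product of the remaining $k-1$ normalized factors. The product of $a$ with the probability of deleting the $i$-th point is $r_ig(h,x_i)/(jG)$. Therefore
\[
q(h,\x)\phi_k(\x)\le q(h,\x)\phi_1(\x)+\frac1j\sum_{i=1}^j\frac{g(h,x_i)}{G}\,q(h,\x^{\setminus i})\,\phi_{k-1}(\x^{\setminus i}).
\]
In the $i$-th summand only the factor $g(h,x_i)/G$ depends on $x_i$, and its integral is $1$. So
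\[
\Phi(j,k)\le\Phi(j,1)+\Phi(j-1,k-1),
\]
and by induction $\Phi(n,k)\le\sum_{j=n-k+1}^n\Phi(j,1)$. Multiply by $G(h)$ and integrate over $\pi$. Since $G(1-\hat G/G)_+=(G-\hat G)_+$, this proves (ii). The version for $U_k$ follows from (\ref{eq:U}) and Jensen's inequality.
\end{proof}

The deletions depend on the data, so $\X^{(j)}$ is not an iid sample, and $h$ was not trained on it. The point of (ii) is that the errors $\sigma_j$ of the ordinary iid experiments nevertheless control the whole process, and that they only add up.

\subsection{An adaptive bound}

Let $\mathcal K$ be the set of powers of two $1,2,4,\dots$ not exceeding $n$. For $\delta\in(0,1)$ define
\begin{equation}\label{eq:bound}
\underline G=\max_{k\in\mathcal K}\Big(\frac{\delta\,T_k}{|\mathcal K|}\Big)^{1/k},
\qquad
\lambda=\ln\frac{2|\mathcal K|}{\delta}\le\ln\frac{2(1+\log_2n)}\delta .
\end{equation}

\begin{theorem}\label{thm:main}
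For every algorithm, every score and every distribution $\mu$ the following hold.

(i) $G(h)\ge\underline G$ with probability at least $1-\delta$.

(ii) For every $k\in\mathcal K$,
\[
\Pr\Big\{G(h)\ge\frac14\ \text{ and }\ G(h)-\underline G>\frac\lambda k\Big\}\le8\sum_{j=n-k+1}^n\sigma_j .
\]

(iii) Let $m\in\{1,\dots,n\}$, $\bar\sigma=\max_{n-m<j\le n}\sigma_j$ and $\eta\in(0,1)$. With probability at least $1-\eta$, either $G(h)<1/4$ or
\[
G(h)-\underline G\le\lambda\max\Big\{\frac{16\bar\sigma}\eta,\frac2m\Big\}.
\]
\end{theorem}

\begin{proof}
Part (i) is a union bound over $\mathcal K$. If $R\ge1/2$ for some $k\in\mathcal K$, then
\[
\underline G\ge G(h)e^{-\lambda/k}\ge G(h)-\lambda/k.
\]
The event in (ii) therefore implies $G(h)(1-R)_+\ge1/8$, and (ii) follows from Proposition \ref{prop:main} (ii).

For (iii) take the largest $k\in\mathcal K$ with $k\le\min\{m,\eta/(8\bar\sigma)\}$. If there is none, the right-hand side exceeds $2\lambda>1$ and the claim is trivial.
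\end{proof}

\subsection{Second differences}

Suppose now that $q>0$ everywhere. For $i\ne l$ define the second difference
\[
D_{il}=H_Q(h,\x^{\setminus\{i,l\}})-H_Q(h,\x^{\setminus i})-H_Q(h,\x^{\setminus l})+H_Q(h,\x).
\]

\begin{theorem}\label{thm:second}
Let $j\ge2$ and $1/2\le g\le1$. Let $C=C(h,\x)$ be a positive semidefinite $j\times j$ matrix with $-D_{il}\le C_{il}$ for $i\ne l$, and let $\Lambda$ be its largest eigenvalue. Then
\[
\sigma_j^2\le\frac4j\,\E_j\Big[(1+\Lambda)\,\frac1j\sum_{i=1}^jr_i^2\Big].
\]
\end{theorem}

\begin{proof}
We may assume that the right-hand side is finite. Let $b_i=r_ig(h,X_i)/G(h)$, so $0\le b_i\le2r_i$. Integrating out the deleted points gives $\E_j[b_i]=1$, and $\E_j[b_ib_le^{D_{il}}]=1$ for $i\ne l$. Using $G\le1$ and $1-e^{D_{il}}\le C_{il}$,
\begin{align*}
\sigma_j^2\le\E_j\big[(\hat G/G-1)^2\big]
&\le\frac1{j^2}\,\E_j\Big[\sum_ib_i^2+\sum_{i\ne l}b_ib_l\big(1-e^{D_{il}}\big)\Big]\\
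&\le\frac1{j^2}\,\E_j\Big[(1+\Lambda)\sum_ib_i^2\Big].\qedhere
\end{align*}
\end{proof}

This gives two-sided intervals for any evaluation loss $\varphi:\mathcal H\times\mathcal X\to[0,1]$, which may differ from the training loss. Let $\underline G_1$ and $\underline G_2$ be the bounds (\ref{eq:bound}) for the scores $(1+\varphi)/2$ and $1-\varphi/2$. With probability at least $1-2\delta$
\begin{equation}\label{eq:interval}
2\underline G_1-1\le\E_{X\sim\mu}[\varphi(h,X)]\le2-2\underline G_2 .
\end{equation}
With probability at least $1-2\eta$ the length of this interval is at most $4\lambda\max\{16\bar\sigma/\eta,2/m\}$, where $\bar\sigma$ is the larger of its values for the two scores.

\subsection{Optimality}

For a fixed $k$, Proposition \ref{prop:main} gives a slack of about $\ln(1/\delta)/k$ whenever the last $k$ errors $\sigma_j$ have a small sum. No valid bound can guarantee less under this condition.

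\begin{theorem}\label{thm:lower}
(Proof in Appendix \ref{app:lower}) Let $\eta\in(0,1/4)$, $0<\delta\le\eta^3$ and $n\ge2k\ge2$. There is a zero-temperature Gibbs algorithm with losses in $\{0,1\}$ and the following property. Let $B'(h,\X)$ be any bound, possibly randomized, such that $\Pr\{L(h)>B'\}\le\delta$ for all distributions. Then for some distribution and the score $g=1-h$ we have $\sum_{j=n-k+1}^n\sigma_j\le2\eta$, while with probability at least $1-4\eta$
\[
L(h)=0\quad\text{and}\quad B'\ge1-(\delta/\eta^2)^{1/k}.
\]
\end{theorem}

For this distribution, Proposition \ref{prop:main} (ii) shows that on $\{L(h)=0\}$ the bound (\ref{eq:intro}) is at most $1-(\delta/2)^{1/k}$, except with probability $4\eta$. The term $\ln(1/\delta)/k$ is thus optimal, including its leading constant.

\section{Applications}\label{sec:applications}

\subsection{The Gibbs algorithm}\label{sec:gibbs}

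Let the losses take values in $\{0,1\}$ and let $\theta=\beta/n\in[1,\infty]$. Put $\kappa=1-e^{-\theta}\ge1/2$. The posterior probability of an error at $x$, the usual leave-one-out error and the learning curve are
\[
p_\x(x)=Q_\x\{h:h(x)=1\},\qquad
\loo(\x)=\frac1j\sum_{i=1}^jp_{\x^{\setminus i}}(x_i),\qquad
\varepsilon_j=\E_j[L(h)].
\]
We choose the score $g(h,x)=e^{-\theta h(x)}=1-\kappa h(x)$. Then
\[
r_i\,g(h,x_i)=\frac{Z(\x)}{Z(\x^{\setminus i})}=1-\kappa p_{\x^{\setminus i}}(x_i),\qquad
\hat G=1-\kappa\loo,\qquad G=1-\kappa L .
\]
Neither the deletions nor $\underline G$ depend on $h$. Define the bound
\[
B=\min\big\{1,\ (1-\underline G)/\kappa\big\}
\]
and the mean overestimate $s_j=\E_j[(\loo(\X)-L(h))_+]$.

\begin{theorem}\label{thm:gibbs}
For every prior, every distribution, $\beta\in[n,\infty]$, $m\in\{1,\dots,n\}$ and $\eta\in(0,1)$ the following hold.

(i) $L(h)\le B$ with probability at least $1-\delta$.

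(ii) With probability at least $1-\eta$, either $L(h)>3/4$ or
\[
B\le L(h)+\lambda\max\Big\{\frac{16}\eta\max_{n-m<j\le n}s_j,\ \frac4m\Big\}.
\]

(iii) With probability at least $1-2\eta$
\[
B\le\lambda\Big(\frac{18}\eta\max_{n-m\le j\le n}\varepsilon_j+\frac4m\Big).
\]
\end{theorem}

\begin{proof}
Since $\sigma_j=\kappa s_j$, parts (i) and (ii) follow from Theorem \ref{thm:main}.

Let $\bar\varepsilon$ be the maximum in (iii). We may assume $\bar\varepsilon/\eta\le3/4$, since $B\le1$. By Markov's inequality $L(h)\le\bar\varepsilon/\eta$ with probability at least $1-\eta$. Also $s_j\le\E_j[\loo]=\varepsilon_{j-1}$. Substitute both in (ii) and use $1\le2\lambda$.
\end{proof}

Part (iii) is unconditional. Whenever the Gibbs algorithm has expected error at most $\varepsilon$ over the last $1/\varepsilon$ sample sizes, for whatever reason, the training sample certifies an error of order $\lambda\varepsilon$. By Theorem \ref{thm:lower} a window of sample sizes cannot be avoided.

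To compare with earlier bounds, note that $U_k$ is the average of $Z(\X)/Z(\X^{\setminus I})$ over $|I|=k$. The choice $k=n$ gives Catoni's form \cite{C07} of the free energy bound. A single fixed $I$ gives the bound with a data-split prior. Both pay a logarithmic loss for every point (compare \cite{FH20}), and the following example shows what this can cost.

Let $\theta=\infty$ and let the inputs be uniform on a set so large that repetitions are negligible. The prior labels each input independently, with $+1$ having probability $\tau$. The true label is $+1$ on a fraction $\varepsilon$ of the inputs. As $\tau\to0$ the error is essentially $\varepsilon$, but each positive example in $I$ adds $\ln(1/\tau)$ to the complexity term. So the bounds of \cite{M25,MMP26} become vacuous, as does every fixed split that contains a positive example. In contrast $s_j=O(j^{-1/2})$, and $B=\varepsilon+O(\lambda/\sqrt n)$.

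Part (ii) gives asymptotic exactness under a weak condition. Let
\[
\gamma_j=\big\|p_{(X_1,\dots,X_j)}(X)-p_{(X_1,\dots,X_{j-1})}(X)\big\|_2
\]
be the mean-square hypothesis stability at an independent point $X$, and let $\bar L(\x)=\E_{h\sim Q_\x}[L(h)]$.

\begin{lemma}\label{lem:stab}
(Proof in Appendix \ref{app:stab}) At sample size $j\ge2$,
\[
\|\loo-\bar L\|_2\le\sqrt{\varepsilon_{j-1}/j}+\gamma_{j-1}+\gamma_j
\qquad\text{and}\qquad
\|L(h)-\bar L\|_2^2\le2\gamma_{j+1}.
\]
\end{lemma}

Consider any sequence of problems in which $\gamma_j$ tends to zero, however slowly, uniformly on a growing window around $n$. Then for hypotheses with $L(h)\le3/4$ the slack is $o(\lambda)$ in probability. It is $o(1)$ if the weights $1/|\mathcal K|$ in (\ref{eq:bound}) are replaced by fixed positive weights with sum one, because Proposition \ref{prop:main} (ii) can then be applied to each fixed $k$. The user never has to verify stability. If it fails, the bound remains true.

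\subsection{Teachers drawn from the prior}

We now turn to the standard Bayesian model of learning curves \cite{HKS94}. The data are pairs $x=(w,y)$ with $y=\pm1$. Each $h$ is the loss $h(w,y)=(1-yf_h(w))/2$ of a classifier $f_h$ with values $\pm1$. A teacher $h^*$ is drawn from $\pi$, and the inputs have an arbitrary distribution $\rho$ that does not depend on $h^*$. Each label is $f_{h^*}(w)$, flipped independently with probability $1/(1+e^\theta)$. For $\theta=\infty$ there is no noise. In this subsection probabilities and $\varepsilon_j$ include the draw of the teacher.

\begin{theorem}\label{thm:bayes}
(Proof in Appendix \ref{app:bayes}) Let $\pi$ and $\rho$ be arbitrary, $\theta\in[1,\infty]$ and $\eta\in(0,1)$.

(i) Let $n$ be uniformly distributed on $\{3N+1,\dots,4N\}$. With probability at least $1-\eta$
\[
B\le L(h)+\lambda\max\Big\{\frac{64(\log_2N+6)}\eta\sqrt{\frac{2\varepsilon_N}N},\ \frac4N\Big\}.
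\]

(ii) There is an absolute constant $c_0$ such that for $\theta<\infty$ and every $n\ge8$, with probability at least $1-\eta$
\[
B\le L(h)+\frac{c_0\,\lambda\ln n}\eta\Big(\frac{e^\theta}n\Big)^{1/4}.
\]
\end{theorem}

An independent test set of size $N$ determines an error $\varepsilon$ to within order $\sqrt{\varepsilon/N}+1/N$. Part (i) attains this rate, up to logarithms, from the training sample alone. It applies, for instance, to a randomly drawn interpolating network of any width and depth. The Bayesian assumption enters only the proof of tightness: $B$ is valid for every teacher and every kind of noise.

\subsection{Real-valued losses}

Let the losses lie in $[0,1]$ and let $\theta<\infty$. For the Gibbs algorithm
\[
r_i=\frac{e^{\theta h(x_i)}}{\E_{h'\sim Q_\x}[e^{\theta h'(x_i)}]},\qquad
-D_{il}=\ln(1+C_{il})\le C_{il},\qquad C_{il}=\Cov_{h\sim Q_\x}(r_i,r_l).
\]
Under $Q_\x$ each $r_i$ has mean $1$ and is at most $e^\theta$. So Theorem \ref{thm:second} gives
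\[
\sigma_j^2\le\frac{4e^\theta\,(1+\E_j[\Lambda])}j .
\]
The trivial estimate of $\Lambda$ is of order $j$. At any fixed $\beta/n$, an improvement to $o(j/\lambda^2)$ makes the interval (\ref{eq:interval}) shrink to a point. We give two cases, in which $\mathcal H$ is parametrized by an open convex subset of $\mathbb R^d$ and the losses are twice continuously differentiable. Let $A$ be the matrix whose rows are the gradients of the losses $h(x_i)$. The gradient of $\sum_iv_ir_i$ is then $\theta A^\top(v_ir_i)_i$.

First, suppose that $Q_\x$ satisfies the Poincar\'e inequality $\Var(F)\le c_P\E\|\nabla F\|^2$. Then, without convexity,
\[
\Lambda\le c_P\,\theta^2e^{2\theta}\,\E_{h\sim Q_\x}\|AA^\top\|_{\mathrm{op}}.
\]

Second, suppose that each loss $\ell$ is exp-concave, $\nabla^2\ell\succeq\alpha\nabla\ell\,\nabla\ell^\top$, and that the negative log-density of the prior has a positive definite Hessian. The posterior density $e^{-V}$ then satisfies $A(\nabla^2V)^{-1}A^\top\preceq(\theta\alpha)^{-1}I$. The Brascamp--Lieb inequality \cite{BL76}, $\Var(F)\le\E\langle\nabla F,(\nabla^2V)^{-1}\nabla F\rangle$, gives $\Lambda\le\theta e^\theta/\alpha$. So for every distribution, dimension and evaluation loss, the interval has length $O(\lambda/(\eta\sqrt n))$, with a constant depending only on $\theta$ and $\alpha$.

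\subsection{The Langevin algorithm}

Consider $M$ steps of
\[
\omega_t=F_t(\omega_{t-1})-\tau\sum_i\nabla\ell(\omega_{t-1},x_i)+s\,\xi_t,\qquad\xi_t\sim\mathcal N(0,I),
\]
where the initial point and the maps $F_t$ do not depend on the data. The parameters $\tau,s>0$ stay fixed under deletion. Let $h$ be the whole path, let $\xi=(\xi_t)_{t\le M}$, and let
\[
u_i=\big(-(\tau/s)\nabla\ell(\omega_{t-1},x_i)\big)_{t\le M}.
\]
Up to a constant, $H_Q=-\|\xi\|^2/2$. Deleting $x_i$ with the path held fixed replaces $\xi$ by $\xi+u_i$. Thus
\[
r_i=\exp\big(-\langle\xi,u_i\rangle-\|u_i\|^2/2\big),\qquad -D_{il}=\langle u_i,u_l\rangle .
\]
These inner products, from a single run, suffice to compute the interval (\ref{eq:interval}) for any chosen iterate. It is valid for every differentiable loss and every $M$.

Suppose $\|u_i\|\le c$. The $t$-th component of $u_i$ is determined before $\xi_t$ is drawn, so $\E[\exp(-4\langle\xi,u_i\rangle-8\|u_i\|^2)]=1$ and $\E[r_i^4]\le e^{6c^2}$. Let $\Lambda\le jc^2$ be the largest eigenvalue of the Gram matrix of the $u_i$. Theorem \ref{thm:second} and the Cauchy--Schwarz inequality give
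\[
\sigma_j^2\le4e^{3c^2}\,\frac{1+\|\Lambda\|_2}j .
\]
Stability and information bounds on the gap are of order $c$ \cite{MWZZ18,NHDKR19}, and are vacuous when $c$ is a large constant. Our interval shrinks to a point for every fixed $c$, provided $\|\Lambda\|_2=o(j/\lambda^2)$, that is, provided no single direction dominates the gradient paths.

\section{Conclusion and future directions}

For Hamiltonian algorithms, leave-one-out can be turned into a distribution-free bound at a logarithmic cost in accuracy. For Gibbs classification, generalization that persists over nearby sample sizes can therefore always be certified from the training sample, however low the temperature.

The results for the Gibbs algorithm are statistical. As with the free energy bounds, evaluation requires ratios of partition functions, and we prove no bound on the cost of computing them. Validity survives if $T_k$ is replaced by any nonnegative estimate whose conditional mean is at most $U_k$, which may help in practice.

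We do not know whether the factor $\log_2N$ in Theorem \ref{thm:bayes} is necessary. It would also be valuable to bound $s_j$ for network priors under arbitrary data distributions, and to remove the condition on $\Lambda$ for the Langevin algorithm.

\begin{thebibliography}{99}
\small
\bibitem{APS06} A. Ambroladze, E. Parrado-Hern\'andez and J. Shawe-Taylor. Tighter PAC-Bayes bounds. NeurIPS, 2006.
\bibitem{AGSV20} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
\bibitem{BP96} J. Berger and L. Pericchi. The intrinsic Bayes factor for model selection and prediction. JASA, 1996.
\bibitem{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem{BKZ20} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
\bibitem{BL76} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Functional Analysis, 1976.
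\bibitem{CG23} M. Campi and S. Garatti. Compression, generalization and learning. JMLR, 2023.
\bibitem{C07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{DW79} L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Trans. Information Theory, 1979.
\bibitem{DHGAR21} G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino and D. Roy. On the role of data in PAC-Bayes bounds. AISTATS, 2021.
\bibitem{FH20} E. Fong and C. Holmes. On the marginal likelihood and cross-validation. Biometrika, 2020.
\bibitem{GNSW24a} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR, 2024.
\bibitem{GNSW24b} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? Preprint, 2024.
\bibitem{GDC92} A. Gelfand, D. Dey and H. Chang. Model determination using predictive distributions with implementation via sampling-based methods. Bayesian Statistics 4, 1992.
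\bibitem{HKS94} D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning, 1994.
\bibitem{KB23} B. Kim and R. F. Barber. Black-box tests for algorithmic stability. Information and Inference, 2023.
\bibitem{M24} A. Maurer. Generalization of Hamiltonian algorithms. arXiv preprint, May 2024.
\bibitem{M25} A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.
\bibitem{MMP26} A. Maurer, E. Mirzaei and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. ICML, 2026. arXiv:2510.06028.
\bibitem{Mo08} A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
\bibitem{MWZZ18} W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning. COLT, 2018.
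\bibitem{NHDKR19} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.
\bibitem{RKSS20} O. Rivasplata, I. Kuzborskij, C. Szepesv\'ari and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.
\bibitem{VGG17} A. Vehtari, A. Gelman and J. Gabry. Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. Statistics and Computing, 2017.
\bibitem{WRB20} L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. PNAS, 2020.
\bibitem{W10} S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. JMLR, 2010.
\end{thebibliography}

\appendix

\section{Remaining proof of Section \ref{sec:main}}\label{app:lower}

The argument compares a planted and an unplanted problem, in the spirit of \cite{GNSW24a,GNSW24b}.

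\begin{proof}[Proof of Theorem \ref{thm:lower}]
Define $p$ by $(1-p)^k=\delta/\eta^2$. Then $(1-p)^n\le\delta^2/\eta^4\le\delta/\eta$, so there is an integer $K$ with
\[
\nu:=K(1-p)^n\in[\delta/\eta,\,2\delta/\eta].
\]
Let $\mathcal X=\{0,1\}^K$ and $\mathcal H=\{h_0,\dots,h_K\}$, where $h_0\equiv0$ and $h_t$ is the $t$-th coordinate. The prior is proportional to $(\eta,1,\dots,1)$. Under $\mu_0$ the coordinates are independent Bernoulli variables with mean $p$. For $t\ge1$, the measure $\mu_t$ is the same except that coordinate $t$ is zero.

Under $\mu_t$, an output with nonzero expected loss has loss $p$ and must interpolate. Hence $\varepsilon_j\le pK(1-p)^j$. As in Section \ref{sec:gibbs} we have $\sigma_j\le\varepsilon_{j-1}$, and so
\[
\sum_{j=n-k+1}^n\sigma_j\le K(1-p)^{n-k}=\nu\eta^2/\delta\le2\eta .
\]

Let $S(\x)$ be the number of interpolating hypotheses among $h_1,\dots,h_K$, and let $E=\{S=1,\ h\ne h_0\}$. Under $\mu_t$ the event $E$ implies $h=h_t$, hence $L(h)=0$. Its complement has probability at most $\nu+\eta\le3\eta$.

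Under $\mu_0$ the event $E$ implies $L(h)=p$. By validity, $E\cap\{B'<p\}$ has probability at most $\delta$ under $\mu_0$. The mixture $K^{-1}\sum_{t\ge1}\mu_t^n$ has density $S/\nu$ with respect to $\mu_0^n$. So under the mixture, and hence under some $\mu_t$, this event has probability at most $\delta/\nu\le\eta$. For this $t$ the event $E\cap\{B'\ge p\}$ has probability at least $1-4\eta$.
\end{proof}

\section{Remaining proofs for Section \ref{sec:applications}}

\subsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}

The first part is a standard covariance calculation, as in \cite{BKZ20}. Let
\[
\zeta_i=p_{\X^{\setminus i}}(X_i)-\bar L(\X^{\setminus i}).
\]
This variable has mean zero in $X_i$, and $\E[\zeta_i^2]\le\varepsilon_{j-1}$. For $i=1,2$ define $\zeta_i'$ in the same way, with $\X^{\setminus\{1,2\}}$ in place of $\X^{\setminus i}$. Then $\zeta_1'$ does not depend on $X_2$, and $\zeta_2'$ does not depend on $X_1$. Consequently
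\[
\E[\zeta_1\zeta_2]=\E[(\zeta_1-\zeta_1')(\zeta_2-\zeta_2')]\le\E[(\zeta_1-\zeta_1')^2]\le\gamma_{j-1}^2 .
\]
Thus $\|j^{-1}\sum_i\zeta_i\|_2\le\sqrt{\varepsilon_{j-1}/j}+\gamma_{j-1}$. Jensen's inequality gives $\|\bar L(\X^{\setminus i})-\bar L(\X)\|_2\le\gamma_j$, and the first claim follows.

For the second claim, adding a point $x'$ to the sample changes the prediction by
\[
p_{(\x,x')}(x)-p_\x(x)=\frac{-\kappa\Cov_{h\sim Q_\x}(h(x),h(x'))}{1-\kappa p_\x(x')}.
\]
The denominator lies in $(0,1]$ almost surely. The variance of $L(h)$ under $Q_\x$ is the $\mu^2$-average of the covariance in the numerator. Its expectation is therefore at most $\gamma_{j+1}/\kappa\le2\gamma_{j+1}$.\qed

\subsection{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

Write $f^*=f_{h^*}$, $X_i=(W_i,Y_i)$ and $a=\tanh(\theta/2)$, so that $\E[Y\mid W,h^*]=af^*(W)$. Brackets and unmarked norms refer to $L_2(\rho)$. The Gibbs distribution is the posterior of the teacher. Given the sample, $h$ and $h^*$ are therefore independent and identically distributed.

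The posterior mean $\bar f_j=\E[f^*\mid X_1,\dots,X_j]$ is a martingale. Let $\Delta_j=\E\|\bar f_j-\bar f_{j-1}\|^2$. With all expectations including the teacher,
\[
L(h)=\frac{1-a\langle f_h,f^*\rangle}2,\qquad
\varepsilon_j=\frac{1-a\,\E\|\bar f_j\|^2}2,\qquad
\gamma_j^2=\frac{\Delta_j}4 .
\]
In particular $\varepsilon_j$ is nonincreasing, and
\begin{equation}\label{eq:telescope}
\sum_{j>N}\Delta_j\le1-\E\|\bar f_N\|^2\le2\varepsilon_N .
\end{equation}
Below, $2N<j\le4N$ and $J=\lfloor\log_2N\rfloor$. The second part of Lemma \ref{lem:stab} is too weak for (i), and the first two steps replace it.

\medskip\noindent\emph{Step 1: the posterior covariance.}
This step is a version of the argument in \cite{Mo08}. Let $\Gamma(w,w')$ be the covariance of $f^*(w)$ and $f^*(w')$ given $X_1,\dots,X_j$. By the tower property,
\[
\E\big[Y_{j+1}(\bar f_{j+1}-\bar f_j)(w')\mid X_1,\dots,X_j,W_{j+1}\big]=a\,\Gamma(W_{j+1},w').
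\]
Squaring, applying Jensen's inequality and integrating, we obtain
\begin{equation}\label{eq:step1}
a^2\,\E\langle f_h-\bar f_j,f^*-\bar f_j\rangle^2=a^2\,\E\iint\Gamma^2\,d\rho\,d\rho\le\Delta_{j+1}.
\end{equation}

\noindent\emph{Step 2: fluctuations along the posterior mean.}
Let $u$ be a bounded function determined by the first $j-l$ points. Then $a\langle u,\bar f_j\rangle$ is the best mean-square estimate of $a\langle u,f^*\rangle$ from $j$ points. It is at least as good as the average of $Y_iu(W_i)$ over the last $l$ points. With $(W,Y)$ a fresh example, this gives
\begin{equation}\label{eq:fresh}
a^2\,\E\langle u,f^*-\bar f_j\rangle^2\le\frac1l\,\E\big[\Var(Yu(W)\mid h^*,u)\big]\le\frac{\E\|u\|^2}l .
\end{equation}
We cannot take $u=\bar f_j$, because it depends on all $j$ points. We therefore split it by age:
\[
\bar f_j=(\bar f_j-\bar f_{j-1})+\sum_{i=0}^{J-1}\big(\bar f_{j-2^i}-\bar f_{j-2^{i+1}}\big)+\bar f_{j-2^J}.
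\]
For the first term we use that the posterior variance of $\langle u,f^*\rangle$ is at most $\|u\|^2$. For the $i$-th term of the sum we use (\ref{eq:fresh}) with $l=2^i$. For the last term we use the first inequality in (\ref{eq:fresh}) with $l=2^J>N/2$, together with
\[
\E(1-Yu(W))^2\le2\,\E(1-Yu(W))=4\varepsilon_{j-2^J}\le4\varepsilon_N.
\]
The triangle inequality now gives
\begin{equation}\label{eq:step2}
a\,\big\|\langle\bar f_j,f^*-\bar f_j\rangle\big\|_2\le V_j:=\sqrt{\Delta_j}+\sum_{i=0}^{J-1}\Big(2^{-i}\!\!\sum_{r=j-2^{i+1}+1}^{j-2^i}\!\!\Delta_r\Big)^{1/2}+\sqrt{\frac{8\varepsilon_N}N}.
\end{equation}
The same holds with $f_h$ in place of $f^*$.

\medskip\noindent\emph{Step 3: the slack of the bound.}
Set
\[
S_j=\sqrt{\varepsilon_N/j}+\tfrac12\Big(\sqrt{\Delta_{j-1}}+\sqrt{\Delta_j}+\sqrt{\Delta_{j+1}}+V_j\Big).
\]
We have $L(h)-\bar L=-(a/2)\langle f_h-\bar f_j,f^*\rangle$. By (\ref{eq:step1}) and (\ref{eq:step2}) its $L_2$-norm is at most $(\sqrt{\Delta_{j+1}}+V_j)/2$. Apply the first part of Lemma \ref{lem:stab} for each teacher and take the $L_2$-norm over teachers. Together these estimates give $\|\loo-L(h)\|_2\le S_j$.

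In the same way,
\[
a\,\big\|\langle f_h,f^*\rangle-\|\bar f_j\|^2\big\|_2\le\sqrt{\Delta_{j+1}}+2V_j\le4S_j .
\]
The event $L(h)>3/4$ requires $a\langle f_h,f^*\rangle<-1/2$, so at sample size $j$ it has probability at most $8S_j$.

Now apply Theorem \ref{thm:main} (ii) for each teacher and average. For every $k\in\mathcal K$ with $2N\le n-k$ and $n\le4N$ we obtain
\begin{equation}\label{eq:step3}
\Pr\{B-L(h)>2\lambda/k\}\le16\sum_{j=n-k+1}^nS_j .
\end{equation}

\noindent\emph{Proof of (i).}
Take the Euclidean norm of $(S_j)_{2N<j\le4N}$ term by term. By (\ref{eq:telescope}), each square root that involves the $\Delta_r$ has norm at most $\sqrt{2\varepsilon_N}$. This includes each of the $J$ moving averages in $V_j$. Hence
\[
\Big(\sum_jS_j^2\Big)^{1/2}\le\sqrt{\varepsilon_N}\Big(1+\frac{(J+4)\sqrt2+4}2\Big)\le(J+6)\sqrt{\varepsilon_N}.
\]
Let $\bar s=(J+6)\sqrt{2\varepsilon_N/N}$. The Cauchy--Schwarz inequality gives $\sum_jS_j\le N\bar s$. For $k\le N$, the average of the right-hand side of (\ref{eq:step3}) over $3N<n\le4N$ is then at most $16k\bar s$. Choose the largest power of two $k\le\min\{N,\eta/(16\bar s)\}$. If there is none, the asserted slack exceeds $1$ and the claim is trivial.

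\medskip\noindent\emph{Proof of (ii).}
We bound each $\Delta_r$ by a padding argument, an instance of sample amplification \cite{AGSV20}. A label can be generated by using the teacher's label with probability $a$ and a fair coin otherwise. Given $r$ examples, insert at a uniformly random position a new input with a coin-flip label.

Conditionally on the number of teacher-labelled points, the padded sample and a genuine sample of size $r+1$ have the same joint law with the teacher. This number is $\mathrm{Bin}(r,a)$ in the first case and $\mathrm{Bin}(r+1,a)$ in the second. By unimodality, the total variation distance $d_r$ of these two laws is $a$ times the largest atom of $\mathrm{Bin}(r,a)$. So
\[
d_r=O\big((ra(1-a))^{-1/2}\big)=O\big(\sqrt{e^\theta/r}\big).
\]

Applied to the padded sample, $\bar f_{r+1}$ is a randomized estimate of $f^*$ from $r$ examples, with squared error at most $4$. It cannot be better than $\bar f_r$. Therefore
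\[
\Delta_{r+1}=\E\|f^*-\bar f_r\|^2-\E\|f^*-\bar f_{r+1}\|^2\le4d_r .
\]
With $N=\lceil n/4\rceil$ it follows that
\[
\bar S:=\max_{2N<j\le4N}S_j=O\big((e^\theta/n)^{1/4}\ln n\big).
\]
Since $n\ge8$, every $k\le n/4$ satisfies $n-k\ge2N$. Use (\ref{eq:step3}) with the largest power of two $k\le\min\{n/4,\eta/(16\bar S)\}$. The claim is again trivial if there is none.\qed

\section{Table of notation}\label{app:notation}

\begin{tabular}{l|l}
\hline
$q$, $H_Q$ & density of $Q_\x$ with respect to $\pi$, and its logarithm\\
$\theta$, $\kappa$ & $\beta/n$ and $1-e^{-\theta}$\\
$g$, $G$, $\hat G$ & score, its mean, and its leave-one-out estimate\\
$r_i$, $D_{il}$ & density ratio for one deletion, and second difference of $H_Q$\\
$T_k$, $U_k$ & product of $k$ leave-one-out estimates, and its conditional mean\\
$\underline G$, $B$ & lower bound on $G(h)$, and upper bound on $L(h)$\\
$\sigma_j$, $s_j$ & one-sided mean errors of leave-one-out at sample size $j$\\
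$\varepsilon_j$, $\gamma_j$ & learning curve and hypothesis stability\\
$\delta$, $\eta$ & failure probabilities for validity and for tightness\\
$\lambda$ & $\ln(2|\mathcal K|/\delta)$, where $\mathcal K$ is the set of powers of two up to $n$\\
\hline
\end{tabular}

\end{document}
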